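# Optimal Scaling for the Proximal Langevin Algorithm on Non-Differentiable Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal Metropolis-adjusted Langevin algorithm (proximal MALA) was designed for posteriors with non-differentiable priors, such as the lasso and total variation. Its optimal scaling is known for smooth targets and for a product of Laplace densities. We determine it for a class of non-differentiable, *non-product* posteriors satisfying a uniform Poincaré inequality. The likelihood may have a dense design, and the penalty is a sum of local terms with kinks of codimension $k\in\{1,2,3\}$.

The answer depends only on $k$. At step size of order $N^{-2/(k+2)}$, the stationary chain follows a Langevin diffusion at an explicit speed. The acceptance probability that maximizes this speed is $0.360$ for the lasso and anisotropic total variation, $0.452$ for isotropic total variation of images, and $0.521$ for isotropic total variation of volumes. No Gaussian proposal, whatever its drift, admits a better exponent. The best warm-start mixing time of proximal MALA over all step sizes is $N^{2/(k+2)+o(1)}$.

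**Keywords:** Markov chain Monte Carlo, proximal operators, optimal scaling, diffusion approximation, total variation, Bayesian lasso.

## 1 Introduction

The Langevin diffusion
$$dX_t=-\nabla\Psi(X_t)\,dt+\sqrt2\,dW_t \tag{1}$$
leaves the density $\pi^N\propto e^{-\Psi}$ on $\mathbb R^N$ invariant. MALA proposes one Euler step of size $\delta$. If $q$ is the proposal density, the move from $x$ to $y$ is accepted with probability
$$\alpha(x,y)=1\wedge e^{Q(x,y)},\qquad Q(x,y)=\log\frac{\pi^N(y)q(y,x)}{\pi^N(x)q(x,y)}. \tag{2}$$

Optimal scaling theory sets $\delta=\ell N^{-\gamma}$. It looks for the exponent $\gamma$ at which the acceptance probability has a nontrivial limit, and then chooses $\ell$ to make the limiting diffusion as fast as possible. For smooth product targets, Roberts, Gelman and Gilks (1997) found $\gamma=1$ and optimal acceptance $0.234$ for random walk Metropolis. Roberts and Rosenthal (1998) found $\gamma=1/3$ and $0.574$ for MALA. Pillai, Stuart and Thiéry (2012) extended the latter result to smooth changes of measure from a Gaussian.

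### 1.1 Proximal MALA algorithm

For convex $\Psi$, let
$$\mathrm{Prox}(x)=\operatorname*{argmin}_{p}\Big\{\Psi(p)+\frac{|p-x|^2}{2\delta}\Big\}.$$
This map is 1-Lipschitz, whether or not $\Psi$ is differentiable. The algorithm of Pereyra (2016) combines (2) with the proposal
$$y=\mathrm{Prox}(x)+hZ,\qquad h=\sqrt{2\delta},\quad Z\sim\mathrm N(0,I_N). \tag{3}$$

Pillai (2024) showed that the values $1/3$ and $0.574$ carry over to (3) on a class of smooth targets, and singled out the non-differentiable case as the one of most interest. Crucinio, Durmus, Jiménez and Roberts (2023) treated smooth products and one non-differentiable target, the product of Laplace densities. For that target they obtained $\gamma=2/3$ and $0.360$. They also gave numerical evidence for this exponent on other non-smooth targets.

### 1.2 Motivation

The Laplace result leaves three questions open.

1. Posteriors in regression and imaging are not products. Does a tuning rule survive a dense design and overlapping penalty terms?
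2. Is $2/3$ the exponent for every kind of kink? The main imaging prior, isotropic total variation, has kinks of a different geometry.
3. Is the loss relative to $1/3$ caused by the proximal map, or does it affect every choice of drift?

Related work does not settle these questions. Durmus et al. (2017) studied random walk Metropolis on non-differentiable products. Vogrinc and Kendall (2021) found anomalous exponents for products with randomly rough marginals. Dinh, Ho and Nguyen (2024) analysed the leapfrog error at a kink. Tang and Yang (2022) bounded the mixing time of MALA for non-smooth posteriors close to a Gaussian limit, and Liu and Tong (2026) gave spectral gap bounds for non-smooth targets.

### 1.3 Main results

We study potentials of the form
$$\Psi(x)=f(x)+\sum_{j=1}^M|u_j|,\qquad u_j=A_jx-c_j\in\mathbb R^k, \tag{4}$$
where $f$ is a smooth convex negative log-likelihood and $|\cdot|$ is the Euclidean norm. The $j$th term has a kink of codimension $k$. Theorem 4 gives a diffusion approximation and the following tuning rules.

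| Prior | $k$ | Step size $\delta$ | Optimal acceptance |
|---|---|---|---|
| lasso, fused lasso, anisotropic total variation | 1 | $N^{-2/3}$ | 0.360 |
| isotropic total variation in 2D, groups of two | 2 | $N^{-1/2}$ | 0.452 |
| isotropic total variation in 3D, groups of three | 3 | $N^{-2/5}$ | 0.521 |

Theorem 5 shows that no Gaussian proposal improves these exponents. Theorem 6 shows that they are also the exponents of the mixing time from a warm start. In particular, proximal MALA samples an isotropic total variation posterior polynomially faster than an anisotropic one.

### 1.4 High-level explanation of the scaling

The leading part of $Q$ is the error of the trapezoidal rule for integrating $\nabla\Psi$ from $x$ to $y$. A smooth term of $\Psi$ contributes an error of order $h^3$, so $N$ such terms give variance $Nh^6$.

A term $|u_j|$ contributes an error of order $h$ when $u_j$ is within $h$ of the kink. This has probability of order $h^k$, so the kinks give variance $Nh^{k+2}$. They dominate when $k\le3$, and the variance is of order one when $\delta\asymp N^{-2/(k+2)}$.

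### 1.5 Notation

We fix $k\in\{1,2,3\}$ and put
$$\gamma=\frac2{k+2},\qquad h_*=N^{-1/(k+2)}.$$

- Unless stated otherwise, $x\sim\pi^N$ and $Z\sim\mathrm N(0,I_N)$ are independent, and $N$ is large.
- $\|\cdot\|_p$ is the $L^p$ norm, $|\cdot|_\infty$ is the maximum norm of a vector, and $\Phi$ is the standard normal distribution function.
- $\lesssim$ hides constants independent of $N$, $h$ and the indices $i,j$.
- $Y\prec c_N$ means that $\|Y\|_p\le C_{p,\varepsilon}N^\varepsilon c_N$ for all $p<\infty$ and $\varepsilon>0$. Such bounds can be multiplied, by Hölder's inequality.
- An event is *negligible* if its probability is $O(N^{-p})$ for every $p$.

## 2 A Simple Example: Product of Cones

Take $\Psi(x)=\sum_j|u_j|$, where the $u_j\in\mathbb R^k$ are disjoint blocks of $x$. For $\eta\ge0$ define
$$g_\eta(u)=\frac u{\max(|u|,\eta)},\qquad \tau_\eta(u,w)=|u|-|u+w|+\tfrac12\langle w,g_\eta(u)+g_\eta(u+w)\rangle .$$
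Then $\tau_0(u,w)$ is the trapezoidal error of one block that moves from $u$ to $u+w$.

**Lemma 1.** *We have $\int_{\mathbb R^k}\tau_0(u,w)^2\,du=J_k|w|^{k+2}$, where*
$$J_1=\frac13,\qquad J_2=\frac{3\pi}{64},\qquad J_3=\frac{2\pi}{45}.$$

*Proof.* By homogeneity, take $|w|=1$. Use the elliptic coordinates $s=|u+w|+|u|\ge1$ and $t=|u+w|-|u|\in[-1,1]$. Since $\langle w,u\rangle=(st-1)/2$,
$$\tau_0=-\frac{t(1-t^2)}{s^2-t^2}.$$
For $k=1$ this equals $-t$ on the segment $s=1$ and vanishes elsewhere, so $J_1=1/3$.

For $k=2$ and $k=3$, Lebesgue measure becomes, respectively,
$$\frac{(s^2-t^2)\,ds\,dt}{2\sqrt{(s^2-1)(1-t^2)}}\qquad\text{and}\qquad\frac\pi4(s^2-t^2)\,ds\,dt .$$
Integration in $s$ gives
$$J_2=\frac12\int_{-1}^1t(1-t^2)\arcsin t\,dt,\qquad J_3=\frac\pi4\int_{-1}^1t(1-t^2)^2\operatorname{artanh}t\,dt.$$
One integration by parts evaluates each integral. ∎

Let $\rho$ be the density of one block, and let $Z_j$ be the blocks of $Z$. The variables $\tau_0(u_j,hZ_j)$ are independent, with second moment asymptotic to $\rho(0)J_kh^{k+2}\,\mathbb E|Z_1|^{k+2}$. This suggests the constant in (5) below.

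The example also shows a difference from the smooth case. As $u\to0$, the mean of $\tau_0(u,hZ_1)$ tends to $-h\,\mathbb E|Z_1|/2$. The conditional mean of the sum given $x$ therefore fluctuates on the same scale as the sum itself. We cannot rely on concentration of the local acceptance probability, as the classical proofs do.

## 3 Non-Product Target Measure

Let $\pi^N\propto e^{-\Psi}$ be a probability density with $\Psi$ as in (4). Let $I_j$ index the nonzero columns of the $k\times N$ matrix $A_j$, and let $\rho_j$ be the density of $u_j$ under $\pi^N$. All these objects may depend on $N$.

**Assumptions 2.** *There is a constant $\kappa\ge1$, independent of $N$, such that the following hold.*

1. **Likelihood.** *$f(x)=\sum_{l=1}^Lf_l((Bx)_l)$, where $L\le\kappa N$ and $\|B\|_{\rm op}\le\kappa$. Each $f_l$ is convex and $C^4$, with derivatives of orders $2,3,4$ bounded by $\kappa$.*
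2. **Penalty.** *The singular values of $A_j$ lie in $[1/\kappa,\kappa]$. Each $I_j$ has at most $\kappa$ elements, and each coordinate belongs to at most $\kappa$ of these sets. For $i\ne j$ there is a unit vector $e$ with $A_je=0$ and $|A_ie|\ge1/\kappa$.*
3. **Poincaré inequality.** *$\mathrm{Var}\,F(x)\le\kappa\,\mathbb E|\nabla F(x)|^2$ for all locally Lipschitz $F$.*
4. **The kinks are visited.** *For some $K\in(0,\infty)$,*
$$K_N:=\frac{J_k}N\sum_{j=1}^M\rho_j(0)\,\mathbb E|A_jZ|^{k+2}\longrightarrow K. \tag{5}$$

**Remark 3.** Item 1 covers Gaussian and logistic likelihoods, with no sparsity condition on $B$. Item 2 covers all the priors in the table, with total variation taken on a periodic lattice. For isotropic total variation,
$$A_jx=\beta\,(x_{j+e_1}-x_j,\dots,x_{j+e_k}-x_j),$$
and $e$ can be a coordinate vector indexed by $I_i\setminus I_j$.

Item 3 holds in Section 2 and whenever $f$ is uniformly strongly convex. By the recent proof of the Kannan–Lovász–Simonovits conjecture (see Bizeul, Klartag and Lehec, 2026), it amounts to a bound on the operator norm of the posterior covariance. We do not use that result.

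The sequence $K_N$ is always bounded. It is bounded away from zero if $f\ge0$, $\min\Psi\lesssim N$ and $M\gtrsim N$, as we show in Section 6.1. Item 4 then holds along subsequences. Thus, for instance, total variation denoising is covered for all data of squared norm $O(N)$.

We write
$$\theta=\nabla f(x),\qquad H=\nabla^2f(x),\qquad A_j^+=A_j^T(A_jA_j^T)^{-1}.$$
The assumptions give $M\lesssim N$, $\|H\|_{\rm op}\lesssim1$, $|\nabla\Psi-\theta|_\infty\lesssim1$ and $|\sum_jA_j^Tv_j|^2\lesssim\sum_j|v_j|^2$. For $\varphi\in C_c^1(\mathbb R^k)$ and Lipschitz $G(x)$, integration by parts gives
$$\mathbb E[G\,\nabla\varphi(u_j)]=\mathbb E\big[\varphi(u_j)\,(A_j^+)^T(G\nabla\Psi-\nabla G)\big]. \tag{6}$$

## 4 Main Results

Assumptions 2 are in force from now on. Define
$$\sigma_\ell^2=K(2\ell)^{(k+2)/2},\qquad a(\ell)=2\Phi(-\sigma_\ell/2).$$
Let $(x^n)$ be the proximal MALA chain, and let $z^N$ be the piecewise linear path with $z^N(nN^{-\gamma})=x^n$. The drift in (1) is measurable with linear growth, so (1) has a unique strong solution (Veretennikov, 1981).

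**Theorem 4 (Optimal scaling).** *Let $\delta=\ell N^{-\gamma}$ and $x^0\sim\pi^N$. Then $Q$ converges in law to $\mathrm N(-\sigma_\ell^2/2,\sigma_\ell^2)$, and the mean acceptance probability converges to $a(\ell)$.*

*The chain can be coupled with a solution $X$ of (1), started at $x^0$, so that for every $t_0>0$,*
$$\sup_{t\le t_0}\frac1N\big|z^N(t)-X_{\ell a(\ell)t}\big|^2\longrightarrow0\quad\text{in probability}. \tag{7}$$
*The speed $\ell a(\ell)$ has a unique maximizer. To three decimals, the acceptance probability there is $0.360$, $0.452$ and $0.521$ for $k=1,2,3$ respectively.*

**Theorem 5 (No drift does better).** *Let $\varepsilon>0$ and $0<h\le1$. Every Metropolis–Hastings chain for $\pi^N$ with a proposal $\mathrm N(m(x),\Sigma(x))$ satisfying $\Sigma(x)\succeq h^2I$ has stationary acceptance probability at most*
$$\frac{C_\varepsilon N^\varepsilon}{Nh^{k+2}}.$$
*The constant does not depend on $h$ or on the measurable maps $m$ and $\Sigma$.*

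**Theorem 6 (Mixing time).** *Fix $\varepsilon\in(0,\gamma)$ and $p\ge1$. Consider the lazy version of proximal MALA, which stays put with probability $1/2$.*

*(a) Let $\delta=N^{-\gamma-\varepsilon}$. From any initial law with density at most $N^p$ relative to $\pi^N$, the total variation distance to $\pi^N$ is at most $N^{-p}$ after $O(N^{\gamma+\varepsilon}\log N)$ steps.*

*(b) For every sequence of step sizes there are initial laws with density at most $2$ from which the distance is at least $1/2-o(1)$ after $\lfloor N^{\gamma-\varepsilon}\rfloor$ steps.*

### 4.1 Proof strategy

The main task is to find the law of $Q$. We replace the proximal drift by an explicit one and reduce $Q$ to a sum of trapezoidal errors. Three ideas then replace the explicit integrals of the Laplace case.

First, under $\pi^N$, local sums obey the moment bounds of independent sums, however rapidly their terms oscillate (Lemma 8). We derive this from an inequality of Barthe and Klartag (2020).

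Second, the trapezoidal error is close to a divergence. Integration by parts then gives a central limit theorem, by the Stein–Tikhomirov method of differentiating the characteristic function (Lemma 11). The same computation shows that $Q$ is asymptotically independent of every function of $x$ that varies slowly on the scale $h$. This yields a law of large numbers for the acceptances (Lemma 14).

Third, we never compute the mean of $Q$. Reversibility forces a Gaussian limit to have mean equal to minus half its variance. This relation is familiar from Beskos et al. (2013), Vogrinc and Kendall (2021), and Dobson, Sanz-Serna and Zygalakis (2026). We use continuity in the step size to rule out escape of the mean to $-\infty$ (Lemma 12).

## 5 Proof of the Main Results

We deduce the theorems from the estimates of Section 6, whose proofs do not depend on this section.

### 5.1 Proof of Theorem 4

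The limits of $Q$ and of the acceptance probability are given by Proposition 13(a).

With $z=\sigma_\ell/2$, the speed is proportional to $z^{2\gamma}\Phi(-z)$. This function is strictly log-concave, and its maximizer solves $z\Phi'(z)=2\gamma\Phi(-z)$. The roots are approximately $0.915$, $0.752$ and $0.642$, which gives the stated values of $2\Phi(-z)$. It remains to prove (7).

*The coupling.* Let $Z_n$ be the noise at step $n$ and $\beta_n$ the acceptance indicator. Put $\mathsf N_n=\sum_{i<n}\beta_i$. Given the past and $\beta_n$, the law of $Z_n$ has density at most $1/p_n$ relative to $\mathrm N(0,I)$. Here $p_n$ is the conditional probability, given the past, of the observed value of $\beta_n$.

Talagrand's (1996) inequality states that $W_2^2(\mu,\mathrm N(0,I))\le2\,\mathrm{KL}(\mu\,|\,\mathrm N(0,I))$. We can therefore construct $\xi_n\sim\mathrm N(0,I)$, independent of the past and of $\beta_n$, such that
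$$\mathbb E|Z_n-\xi_n|^2\le2\,\mathbb E\log(1/p_n)\le2\log2.$$

The vectors $\xi_n$ at the accepted steps are i.i.d. standard Gaussian and independent of $x^0$. Choose a Brownian motion $W$, independent of $x^0$, whose successive increments over time $\delta$ are $\sqrt\delta$ times these vectors. Let $X$ be the resulting stationary solution of (1).

*Comparison at the accepted steps.* Put $b^*(x)=(x-\mathrm{Prox}(x))/\delta$. If step $n$ is accepted and $m=\mathsf N_n$, then
$$x^{n+1}=\mathrm{Prox}(x^n)+hZ_n,$$
$$X_{(m+1)\delta}=\mathrm{Prox}(X_{m\delta})+h\xi_n-\int_{m\delta}^{(m+1)\delta}\big(\nabla\Psi(X_t)-b^*(X_{m\delta})\big)\,dt .$$
Since $\mathrm{Prox}$ is 1-Lipschitz,
$$|x^n-X_{\delta\mathsf N_n}|\le h\sum_{i<n}|Z_i-\xi_i|+\sum_{m<n}\int_{m\delta}^{(m+1)\delta}|\nabla\Psi(X_t)-b^*(X_{m\delta})|\,dt. \tag{8}$$

The right side increases with $n$. For $n=O(1/\delta)$, its first term has mean $O(1/h)=o(\sqrt N)$.

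For the second term, (14) and Lemma 9 give $\mathbb E|b^*-\nabla\Psi|^2=o(N)$. Also, $|g_0(u')-g_0(u)|\le2|u'-u|/|u|$, so
$$|\nabla\Psi(X_t)-\nabla\Psi(X_0)|^2\lesssim h^{-1}|X_t-X_0|^2+\#\{j:|A_jX_0-c_j|\le\sqrt h\}.$$
Lemma 7 gives $\mathbb E|\nabla\Psi|^2\lesssim N$, and hence $\mathbb E|X_t-X_0|^2\lesssim Nh^2$ for $t\le\delta$. By the same lemma, the count has mean $O(N\sqrt h)$. Thus the right side of (8) has mean $o(\sqrt N)$.

*The time change.* Lemma 14 and monotonicity imply that $\delta\mathsf N_{\lfloor tN^\gamma\rfloor}\to\ell a(\ell)t$ in probability, uniformly on bounded intervals. For $s,t\le t_1$,
$$|X_t-X_s|^2\le2|t-s|\int_0^{t_1}|\nabla\Psi(X_v)|^2\,dv+4|W_t-W_s|^2 .$$
Bounding the Brownian term coordinate by coordinate shows that
$$\lim_{\varepsilon\to0}\ \sup_N\ \frac1N\,\mathbb E\sup_{s,t\le t_1,\ |t-s|\le\varepsilon}|X_t-X_s|^2=0.$$
Together with (8), this proves (7), including at the interpolated times. ∎

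### 5.2 Proof of Theorem 5

We construct a statistic that detects the kinks of $\pi^N$ at a scale which Gaussian noise erases. Put $t=hN^{-\varepsilon/(k+2)}$. The desired bound is $O(1/(Nt^{k+2}))$, so we may assume $Nt^{k+2}\ge1$.

Fix an integer $n$ with $2n\varepsilon>k+2$. The function $|v|$ is not smooth at the origin. By elliptic regularity, $\Delta^n|v|$ is therefore a nonzero distribution on the unit ball of $\mathbb R^k$. Choose a smooth $\varphi$, compactly supported in that ball, such that $\psi=\Delta^n\varphi$ satisfies
$$\int\psi(v)|v|\,dv=-1.$$
Let $\chi$ be a Lipschitz function lying between the indicators of the balls of radii $1$ and $2$. Define
$$S=\sum_j\psi(u_j/t),\qquad Y=\sum_j\chi(u_j/t).$$

*Under the target.* Lemmas 7 and 8 give $\mathbb EY\le C_1Nt^k$ and $\mathrm{Var}\,S+\mathrm{Var}\,Y\lesssim Nt^k$.

To compute $\mathbb ES$, put $\varphi_1=\Delta^{n-1}\varphi$. Write $(A_j^+)^T\nabla\Psi=g_0(u_j)+\zeta$, where $\zeta$ comes from $f$ and the terms $i\ne j$. By (6),
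$$\mathbb E\psi(u_j/t)=t\,\mathbb E\big\langle(\nabla\varphi_1)(u_j/t),\,g_0(u_j)+\zeta\big\rangle .$$
Since $\rho_j$ is Lipschitz and $\int\langle\nabla\varphi_1,g_0\rangle=1$, the first part equals $t^{k+1}\rho_j(0)+O(t^{k+2})$.

In $\zeta$, replace each $g_0(u_i)$ by $g_{\sqrt t}(u_i)$. Only boundedly many $i$ occur, so by Lemma 7(c) the error is $O(t^{k+3/2})$. The new $\zeta$ is $O(t^{-1/2})$-Lipschitz. A second use of (6), with Lemma 7(a), bounds its contribution by $O(t^{k+3/2})$.

By (5), we conclude that $\mathbb ES\ge2cNt^{k+1}$ for some $c>0$. Set
$$\mathcal A=\{S\ge cNt^{k+1},\ Y\le2C_1Nt^k\}.$$
Chebyshev's inequality gives $\pi^N(\mathcal A^c)\lesssim1/(Nt^{k+2})$.

*Under a Gaussian.* Now let the state have law $\mathrm N(m,h^2I)$, with $m$ arbitrary. The derivatives of order $2n$ of the density of $u_j$ are $O(h^{-2n-k})$. Moving $\Delta^n$ onto this density gives
$$|\mathbb ES|\lesssim N(t/h)^{2n+k}\longrightarrow0.$$
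Each $u_j$ is independent of all but boundedly many others, so $\mathrm{Var}\,S+\mathrm{Var}\,Y\lesssim\mathbb EY$.

If $\mathbb EY\le4C_1Nt^k$, apply Chebyshev's inequality to $S$. Otherwise apply it to $Y$. In both cases $\mathcal A$ has probability $O(1/(Nt^{k+2}))$, uniformly in $m$.

*Conclusion.* The law of the proposal $y$ is a mixture of these Gaussians. Splitting according to whether $y\in\mathcal A$ bounds the acceptance probability:
$$\iint\min\{\pi^N(x)q(x,y),\pi^N(y)q(y,x)\}\,dx\,dy\le\mathbb P(y\in\mathcal A)+\pi^N(\mathcal A^c)\lesssim\frac1{Nt^{k+2}} .\qquad∎$$

### 5.3 Proof of Theorem 6

(a) We use the standard conductance argument, as applied to MALA by Chewi et al. (2021). Let $P$ be the non-lazy kernel. Let $\mathcal G$ be the set of states from which the acceptance probability is at least $0.8$. By Proposition 13(b) and Markov's inequality, $\mathcal G^c$ is negligible.

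If $|x-x'|\le h$, the two proposal laws are within $0.4$ in total variation, because $\mathrm{Prox}$ is 1-Lipschitz. If also $x,x'\in\mathcal G$, then $P(x,\cdot)$ and $P(x',\cdot)$ are within $0.8$.

For a set $\mathcal S$ with $\pi^N(\mathcal S)\le1/2$, put $\mathcal F=\int_{\mathcal S}P(x,\mathcal S^c)\,d\pi^N$. The sets
$$E_1=\{x\in\mathcal S\cap\mathcal G:P(x,\mathcal S^c)<0.1\},\qquad E_2=\{x\in\mathcal S^c\cap\mathcal G:P(x,\mathcal S)<0.1\}$$
are at distance at least $h$. The remaining set $E_3$ has measure at most $20\mathcal F+\pi^N(\mathcal G^c)$.

A log-concave measure with Poincaré constant $\kappa$ has Cheeger constant at least a universal multiple of $\kappa^{-1/2}$ (Ledoux, 2004). Hence
$$\pi^N(E_3)\gtrsim h\min\{\pi^N(E_1),\pi^N(E_2)\}\ge h\big(\pi^N(\mathcal S)-\pi^N(E_3)\big).$$
It follows that $\mathcal F\gtrsim h(\pi^N(\mathcal S)-s_0)$ with $s_0=N^{-2p}/2$. In other words, the $s_0$-conductance $\phi$ of the lazy chain satisfies $\phi\gtrsim h$.

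By Lovász and Simonovits (1993), the distance after $n$ steps is at most $N^ps_0+N^p(1-\phi^2/2)^n$. This proves (a).

(b) First run the chain in stationarity, and put $n=\lfloor N^{\gamma-\varepsilon}\rfloor$. If $h\ge1$, Theorem 5 with $\Sigma\succeq I$ shows that the chain moves during these steps with probability $o(1)$.

If $h<1$, then $|y-x|\le h|Z|+\delta|\nabla\Psi(x)|\prec h\sqrt N$. Hölder's inequality and Theorem 5 give
$$\frac1N\mathbb E|x^1-x^0|^2\lesssim N^{\varepsilon/2}h^2\min\{1,(h_*/h)^{k+2}\}\le N^{\varepsilon/2-\gamma}.$$
Some coordinate $i$ satisfies the same bound. By reversibility and the inequality $1-\lambda^n\le n(1-\lambda)$ on the spectrum,
$$\mathbb E(x_i^n-x_i^0)^2\le n\,\mathbb E(x_i^1-x_i^0)^2\longrightarrow0.$$

The density of $x_i$ is bounded, by Lemma 7. In both cases, therefore, $x_i^0$ and $x_i^n$ lie on the same side of the median with probability $1-o(1)$. Conditioning $x^0$ on one side gives the required initial law. ∎

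## 6 Key Estimates

### 6.1 Properties of the target

**Lemma 7 (Small balls).** *Let $\varphi\ge0$ on $\mathbb R^k$, and let $p\ge0$.*

*(a) $\mathbb E(1+|\theta_i|)^p\lesssim1$ and $\mathbb E[\varphi(u_j)(1+|\theta_i|)^p]\lesssim\int\varphi$.*

*(b) The densities of $x_i$ and $u_j$ are uniformly bounded, and the $\rho_j$ are uniformly Lipschitz.*

*(c) For $i\ne j$ and $t>0$, $\mathbb E[\varphi(u_j)\mathbf 1\{|u_i|\le t\}]\lesssim t\int\varphi$.*

*Proof.* Suppose $v$ has bounded norm and boundedly many nonzero entries. Then $\Psi(x+v)\le\Psi(x)+\langle\theta,v\rangle+C$, so
$$\pi^N(x)e^{-\langle\theta,v\rangle}\lesssim\pi^N(x+v). \tag{9}$$
In particular, $\pi^N(x)\lesssim\pi^N(x+v)+\pi^N(x-v)$.

Let $E$ be a subspace supported on boundedly many coordinates. Averaging over its unit ball shows that the conditional density of $\pi^N$ on every translate of $E$ is bounded. Taking for $E$ a coordinate axis, or the row space of $A_j$, gives the density bounds in (b).

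Use (9) with $v$ equal to plus or minus the $i$th coordinate vector. This gives $\mathbb Ee^{|\theta_i|}\lesssim1$ and $\mathbb E[\varphi(u_j)e^{|\theta_i|}]\lesssim\int\varphi$, proving (a). Identity (6) with $G=1$ then bounds the distributional gradient of $\rho_j$, which completes (b).

For (c), take $e$ from Assumptions 2. After restriction and normalization, we may assume it is supported on $I_i\cup I_j$. Let $E$ be spanned by $e$ and the rows of $A_j$. Along a line in direction $e$, the variable $u_j$ is constant and $\{|u_i|\le t\}$ has length at most $2\kappa t$. Integrating first along such lines proves (c). ∎

We can now verify the lower bound on $K_N$ in Remark 3. If $x_{\min}$ minimizes $\Psi$, convexity and integration by parts give
$$\mathbb E\Psi-\min\Psi\le\mathbb E\langle\nabla\Psi,x-x_{\min}\rangle=N.$$
Under the conditions of the remark, $\mathbb E|u_j|\lesssim1$ for at least half of the indices $j$. For each such $j$, the variables $u_j$ and $(\theta_i)_{i\in I_j}$ are bounded by a constant on an event of probability at least $1/2$. Integrating (9) over this event, with $v=-A_j^+u_j$, gives $\rho_j(0)\gtrsim1$.

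In the next lemma, all functions are locally Lipschitz, and they and their gradients have polynomial growth. We call $F=\sum_jF_j$ a *local sum* if each $F_j$ is a function of $(x_i,Z_i,\theta_i)_{i\in\bar I_j}$, where the sets $\bar I_j$ have bounded size and bounded overlap. Put
$$\Lambda_j=1+\max_{i\in\bar I_j}(|Z_i|+|\theta_i|).$$
Let $D_j$ be a continuous upper bound, of polynomial growth, for the norm of the gradient $\partial_\theta F_j$ in the $\theta$ arguments.

**Lemma 8 (Local sums).** *For $p=2,4,8,\dots$, every local sum satisfies*
$$\|F-\mathbb EF\|_p\le C_p\Big\|\Big(\sum_j(\Lambda_j^2F_j^2+D_j^2)\Big)^{1/2}\Big\|_p . \tag{10}$$
*Every function $F(x,Z)$, local or not, satisfies $\|F-\mathbb EF\|_p\le C_p\|\nabla F\|_p$.*

Note that (10) contains no derivative of $F_j$ in its $x$ or $Z$ arguments.

*Proof.* The law $e^{-V}$ of $(x,Z)$ is log-concave on $\mathbb R^{2N}$, with Poincaré constant at most $\kappa$. Proposition 10 of Barthe and Klartag (2020) states the following for any log-concave law. If $F$ and its partial derivatives are in $L^2$, and every $\partial_aF$ has mean zero, then
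$$\mathrm{Var}\,F\le\sum_a\|\partial_aF\|_{-1}^2,\qquad\|G\|_{-1}=\sup\{\mathbb E[Gw]:\mathbb E|\nabla w|^2\le1\}.$$

Suppose that $\partial_aF=\partial_aF^{(a)}+G^{(a)}$ for each of the $2N$ coordinates $a$. Define
$$D^2=\sum_a\Big[(F^{(a)})^2\big(1+(\partial_aV)^2\big)+(G^{(a)})^2\Big].$$
Integration by parts gives
$$\mathbb E[w\,\partial_aF]=-\mathbb E[F^{(a)}\partial_aw]+\mathbb E\big[w\,(F^{(a)}\partial_aV+G^{(a)})\big].$$
Use this with centred $w$ and the Poincaré inequality, and then with $w=1$. We obtain
$$\sum_a\|\partial_aF-\mathbb E\partial_aF\|_{-1}^2+|\mathbb E\nabla F|^2\lesssim\mathbb ED^2 .$$
Subtract from $F$ the linear function with gradient $\mathbb E\nabla F$. Apply the Barthe–Klartag inequality to the difference and the Poincaré inequality to the linear function. This gives
$$\mathrm{Var}\,F\lesssim\mathbb ED^2. \tag{11}$$

Higher moments follow by the iteration familiar from the Efron–Stein inequality. Assume $\mathbb EF=0$, and apply (11) to the power $F^p$ with the decomposition
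$$\partial_aF^p=\partial_a\big[F^p-(F-F^{(a)})^p\big]+p(F-F^{(a)})^{p-1}G^{(a)}.$$
Since $|F^{(a)}|\le D$, Young's inequality gives
$$\mathbb EF^{2p}-(\mathbb EF^p)^2\le C_p\,\mathbb E\big[(|F|+D)^{2p-2}D^2\big]\le\tfrac12\mathbb EF^{2p}+C_p'\,\mathbb ED^{2p}.$$
By induction, $\|F\|_p\le C_p\|D\|_p$ for $p=2,4,8,\dots$. The choice $F^{(a)}=0$ proves the last claim of the lemma.

For (10), we may assume by mollification that the $F_j$ are smooth. When $a$ is $x_i$ or $Z_i$, take $F^{(a)}=\sum_{j:i\in\bar I_j}F_j$. Then $G^{(Z_i)}=0$ and
$$G^{(x_i)}=\Big(H\sum_j\partial_\theta F_j\Big)_i-\sum_{j:i\in\bar I_j}(H\,\partial_\theta F_j)_i .$$
Bounded overlap and $\|H\|_{\rm op}\lesssim1$ give $D^2\lesssim\sum_j(\Lambda_j^2F_j^2+D_j^2)$. ∎

### 6.2 Estimates involving the proximal map

Fix a constant $C_0$. The estimates below are uniform in $0<h\le C_0h_*$. Put
$$r=N^{1/15},\qquad\eta=\frac hr,\qquad\omega_j=\frac h{h+|u_j|}.$$
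Then $rh\to0$ and $r^2h_*\le1/r$. Define the explicit drift
$$b(x)=\theta+s(x),\qquad s(x)=\sum_jA_j^Tg_\eta(u_j).$$

We first count the terms near a kink. Lemma 7(a) gives $|Z|_\infty+|\theta|_\infty\prec1$. If $0\le\chi\le1$ is Lipschitz and $Y=\sum_j\chi(u_j)$, then (10) yields
$$\|Y\|_p\le\mathbb EY+C_{p,\varepsilon}N^\varepsilon\|Y\|_p^{1/2}.$$
Thus $Y\prec1+\mathbb EY$. Since $\rho_j$ is bounded and $k\le3$, we have $\mathbb E\omega_j^4\lesssim h^k$ and $\mathbb E\omega_j^2\lesssim h^{k-1}$. Using $Nh_*^{k+2}=1$, we obtain
$$h^2\,\#\{j:|u_j|\le\eta\}+r^2h^4\sum_j\omega_j^2+r^2h^6N\prec\frac1r, \tag{12}$$
$$h^2\sum_j\omega_j^4\prec(h/h_*)^2, \tag{13}$$
$$\mathbb E|b-\nabla\Psi|^2\lesssim N\eta^k\lesssim\frac1{rh_*^2}. \tag{14}$$

We also have
$$\Lambda:=1+|Z|_\infty+|\theta|_\infty+|HZ|_\infty+|BZ|_\infty+h|Bb|_\infty\prec1 .$$
Indeed, given $x$, the entries of $HZ$ and $BZ$ are centred Gaussians of bounded variance. For a row $v$ of $B$, the variable $\langle v,b\rangle$ is an $O(1)$-Lipschitz function plus a local sum with $\sum_jF_j^2\lesssim1$. Its fluctuation is $\prec1$ by Lemma 8. Its mean is $O(1/h_*)$, by (14) and $\mathbb E\nabla\Psi=0$.

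**Lemma 9.** *The proximal drift $b^*=(x-\mathrm{Prox}(x))/\delta$ satisfies $\delta|b^*-b|^2\prec1/r$.*

*Proof.* The optimality condition for $\mathrm{Prox}(x)$ reads
$$b^*=\nabla f(x-\delta b^*)+\sum_jA_j^T\zeta_j,$$
where $\zeta_j$ is a subgradient of $|\cdot|$ at $u_j-\delta A_jb^*$. We always have $|\zeta_j-g_\eta(u_j)|\le2$. If $|u_j|>\eta$, then
$$|\zeta_j-g_\eta(u_j)|\le\frac{2\delta|A_jb^*|}{|u_j|}\le2rh\,\omega_j|A_jb^*| .$$
Hence
$$|b^*-b|^2\lesssim\delta^2|b^*|^2+\#\{j:|u_j|\le\eta\}+r^2h^2\sum_j\omega_j^2|A_jb^*|^2 .$$
Write $b^*=b+(b^*-b)$ on the right. The terms in $b^*-b$ can be absorbed into the left side, since $rh\to0$. The lemma follows from $|b|_\infty\lesssim\Lambda$ and (12). ∎

### 6.3 Gaussian approximation of $Q$

Until Proposition 13 we use the proposal $y=x+d$, where $d=hZ-\delta b(x)$. Its log acceptance ratio is
$$\tilde Q=\Psi(x)-\Psi(y)+\tfrac12\langle d,b(x)+b(y)\rangle-\tfrac\delta4\big(|b(y)|^2-|b(x)|^2\big).$$
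Write $\theta'=\nabla f(y)$ and $H'=\nabla^2f(y)$. Expanding gives $\tilde Q=T+\sum_jF_j+R$, where
$$T=\sum_j\tau_\eta(u_j,hA_jZ),$$
$$F_j=\tau_\eta(u_j,A_jd)-\tau_\eta(u_j,hA_jZ)-\tfrac\delta4\big\langle g_\eta(u_j+A_jd)-g_\eta(u_j),\,A_j(2\theta+s(x)+s(y))\big\rangle,$$
$$R=\big[f(x)-f(y)+\tfrac12\langle d,\theta+\theta'\rangle\big]-\tfrac\delta4\langle\theta'-\theta,\ \theta'+\theta+2s(y)\rangle .$$

**Lemma 10 (Reduction to the kinks).** *We have*
$$T-\mathbb ET\prec h/h_*,\qquad(\tilde Q-\mathbb E\tilde Q)-(T-\mathbb ET)\prec r^{-1/2}.$$

*Proof.* Let $\lambda\ge1$, $|w|\le\lambda h$ and $\omega=h/(h+|u|)$. Then
$$\begin{aligned}|\tau_\eta(u,w)|&\lesssim\lambda^3h\omega^2,&|\partial_w\tau_\eta(u,w)|&\lesssim\lambda^2r\omega,\\|g_\eta(u+w)-g_\eta(u)|&\lesssim\lambda\omega,\qquad&\|\nabla g_\eta(u+w)\|_{\rm op}&\lesssim\lambda r\omega/h.\end{aligned} \tag{15}$$
If $|u|\ge2|w|+2h$, these follow from Taylor's formula, since the $m$th derivative of $|\cdot|$ is $O(|u|^{1-m})$ on the segment. Otherwise $\omega\gtrsim1/\lambda$, and they follow from $|g_\eta|\le1$ and $\|\nabla g_\eta\|_{\rm op}\le r/h$.

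The bound on $T$ now follows from (10), (13) and (15).

*The terms $F_j$.* Regard $\theta$ as a separate argument, so that $d=hZ-\delta(\theta+s(x))$. Each entry of $s$ depends on boundedly many coordinates. Thus $\sum_jF_j$ is a local sum.

We have $|A_jd-hA_jZ|\lesssim\delta\Lambda_j$. The $\theta$-derivative of $d$ is $-\delta I$, and that of $s(y)$ has norm $O(\delta/\eta)=O(1)$. By (15),
$$|F_j|+|\partial_\theta F_j|\lesssim\Lambda_j^3\,rh^2\omega_j .$$
Hence $\sum_j(F_j-\mathbb EF_j)\prec r^{-1/2}$, by (10) and (12).

*The term $R$.* We have $|d|_\infty+|Bd|_\infty\lesssim\Lambda h$. The form of $f$ then gives
$$\|H'-H\|_{\rm op}\lesssim\Lambda h,\qquad|\theta'-\theta|\lesssim\Lambda h\sqrt N,\qquad|\theta'-\theta-hHZ|\lesssim\Lambda^2h^2\sqrt N .$$
Using (15), $|HZ|_\infty\le\Lambda$ and $\|\nabla s\|_{\rm op}\lesssim r/h$, we find
$$\mathcal E:=|\nabla s(y)(\theta'-\theta)|\lesssim\Lambda^2r\Big[\Big(\sum_j\omega_j^2\Big)^{1/2}+h\sqrt N\Big].$$

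View $R$ as a function of $(x,d)$. Its first bracket is a sum of one-dimensional trapezoidal errors. The gradients of this bracket in $x$ and $d$ are therefore $O(|Bd|_\infty^3\sqrt N)$ and $O(|Bd|_\infty^2\sqrt N)$.

Put $v=\theta'+\theta+2s(y)$, so that $|v|\lesssim\Lambda\sqrt N$. The gradients of $\langle\theta'-\theta,v\rangle$ in $x$ and $d$ are
$$(H'-H)v+(H'+H+2\nabla s(y))(\theta'-\theta)\quad\text{and}\quad H'v+(H'+2\nabla s(y))(\theta'-\theta).$$
Consequently,
$$|\partial_xR|\lesssim\Lambda^3h^3\sqrt N+\delta\mathcal E,\qquad|\partial_dR|\lesssim\Lambda^2h^2\sqrt N+\delta\mathcal E .$$
The map $(x,Z)\mapsto d$ is $O(rh)$-Lipschitz. By (12), the full gradient of $R$ in $(x,Z)$ is $\prec r^{-1/2}$. The last claim of Lemma 8 gives $R-\mathbb ER\prec r^{-1/2}$. ∎

Put $\sigma_N^2(h)=K_NNh^{k+2}$. Given a sequence $h=h_N$, call a sequence of Lipschitz functions $G=G_N(x)$ *slow* if $|G|\le1$ and $h\|\nabla G\|_2\to0$.

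**Lemma 11 (Gaussian approximation and asymptotic independence).** *For every sequence $h\le C_0h_*$, every slow $G$ and every $t\in\mathbb R$,*
$$\mathbb E\big[G\,e^{\mathrm it(T-\mathbb ET)}\big]-\mathbb E[G]\,e^{-t^2\sigma_N^2(h)/2}\longrightarrow0 .$$

*Proof.* Write $v_j=u_j/h$ and $z_j=A_jZ$. For a function $\psi$ on $\mathbb R^k\times\mathbb R^k$, define
$$T_\psi=h\sum_j\psi(v_j,z_j),\qquad\sigma_\psi^2=h^{k+2}\sum_j\rho_j(0)\,\mathbb E\int\psi(v,z_j)^2\,dv,$$
$$\|\psi\|_*^2=\iint\psi(v,z)^2e^{-|z|^2/(4\kappa^2)}\,dv\,dz .$$
For $\psi$ regular enough for Lemma 8, that lemma and Lemma 7(a) give $\mathrm{Var}\,T_\psi\lesssim\|\psi\|_*^2$. Also, $\sigma_\psi$ is a seminorm in $\psi$, bounded by $C\|\psi\|_*$.

By homogeneity, $T=T_{\tau_{1/r}}$. Lemma 1 gives $\sigma_{\tau_0}=\sigma_N(h)$ and $\|\tau_0\|_*<\infty$. The difference $\tau_{1/r}-\tau_0$ is bounded by $|z|$ and vanishes outside two balls of radius $1/r$ in $v$. Hence $\|\tau_{1/r}-\tau_0\|_*\to0$.

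Functions of the form
$$\psi=\operatorname{div}_vU,\qquad U\in C_c^\infty(\mathbb R^{2k};\mathbb R^k),$$
are dense for $\|\cdot\|_*$. Indeed, a function orthogonal to all of them is constant in $v$, and so is zero. It therefore suffices to prove the claim for $T_\psi$ and $\sigma_\psi$, with one fixed $U$.

Define the vector field
$$\mathbf U=h^2\sum_jA_j^+U(v_j,z_j).$$
It satisfies $\operatorname{div}_x\mathbf U=T_\psi$ and $\mathbb E|\mathbf U|^2\lesssim Nh^{k+4}\lesssim h^2$. Put
$$\bar T=T_\psi-\mathbb ET_\psi,\qquad\Theta=\langle\mathbf U,\nabla\Psi\rangle,\qquad\Gamma=\langle\mathbf U,\nabla_xT_\psi\rangle,\qquad c(t)=\mathbb E[Ge^{\mathrm it\bar T}].$$
Integration by parts in $x$ gives $\mathbb ET_\psi=\mathbb E\Theta$ and
$$c'(t)=\mathrm i\,\mathbb E\big[(\Theta-\mathbb E\Theta)Ge^{\mathrm it\bar T}\big]-\mathrm i\,\mathbb E\big[\langle\mathbf U,\nabla G\rangle e^{\mathrm it\bar T}\big]+t\,\mathbb E\big[\Gamma Ge^{\mathrm it\bar T}\big]. \tag{16}$$

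By (14), $\|\Theta-\langle\mathbf U,b\rangle\|_1\lesssim r^{-1/2}$. The variable $\langle\mathbf U,b\rangle$ is a local sum, with variance $O(Nh^{k+4})$ by Lemmas 7 and 8. Thus the first term of (16) tends to zero. The second term is $O(h\|\nabla G\|_2)$ and also tends to zero.

For the third term, write
$$\Gamma=h^2\sum_j\sum_i\big\langle A_iA_j^+U(v_j,z_j),\nabla_v\psi(v_i,z_i)\big\rangle .$$
For each $j$ only boundedly many $i$ contribute. This is again a local sum with variance $O(Nh^{k+4})$.

By Lemma 7(c), the terms with $i\ne j$ contribute $O(Nh^{k+3})=o(1)$ to the mean. Since $\rho_j$ is Lipschitz, the term with $i=j$ has mean
$$h^{k+2}\,\mathbb E\int\langle U,\nabla_v\psi\rangle(v,z_j)\,\rho_j(hv)\,dv=-h^{k+2}\rho_j(0)\,\mathbb E\int\psi(v,z_j)^2\,dv+O(h^{k+3}).$$
Hence $\Gamma+\sigma_\psi^2\to0$ in $L^2$.

Equation (16) now reads $c'(t)=-t\sigma_\psi^2c(t)+o(1)$, uniformly on bounded intervals. Solving it with $c(0)=\mathbb EG$ proves the lemma. ∎

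**Lemma 12 (The mean).** *Uniformly in $0<h\le C_0h_*$,*
$$\mathbb E\tilde Q+\tfrac12\sigma_N^2(h)\longrightarrow0.$$

*Proof.* For fixed $N$, the left side is continuous in $h$ and tends to zero as $h\downarrow0$, by dominated convergence.

Suppose the lemma fails. By the intermediate value theorem, there are $\varepsilon>0$ and a subsequence with step sizes $h_N\le C_0h_*$ at which the left side has absolute value exactly $\varepsilon$. Along a further subsequence, $\sigma_N(h_N)\to\sigma$ and $\mathbb E\tilde Q\to m$, where both limits are finite and $|m+\sigma^2/2|=\varepsilon$. By Lemmas 10 and 11, $\tilde Q$ converges in law to $\mathrm N(m,\sigma^2)$.

Exchanging $x$ and $y$ in (2) gives
$$\mathbb E\varphi(-\tilde Q)=\mathbb E\big[e^{\tilde Q}\varphi(\tilde Q)\big]$$
for every continuous compactly supported $\varphi$. This identity passes to the limit. Letting $\varphi\uparrow1$ then gives $e^{m+\sigma^2/2}=1$, a contradiction. ∎

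We return to the proximal proposal (3).

**Proposition 13.**

*(a) If $\delta=\ell N^{-\gamma}$, then $Q$ converges in law to $\mathrm N(-\sigma_\ell^2/2,\sigma_\ell^2)$. Moreover, $\mathbb E[G(x)(\alpha(x,y)-a(\ell))]\to0$ for every slow $G$.*

*(b) If $\delta=N^{-\gamma-\varepsilon}$ with $\varepsilon>0$, then the event $\{|Q|>1/10\}$ is negligible.*

*Proof.* Both claims hold for $\tilde Q$. Claim (b) follows from Lemmas 10 and 12. Claim (a) follows from Lemmas 10–12 and Lévy's continuity theorem, applied also under the law tilted by $2+G$. Here we use that $\mathbb E[1\wedge e^\xi]=2\Phi(-\sigma/2)$ when $\xi\sim\mathrm N(-\sigma^2/2,\sigma^2)$.

Let $\nu$ and $\tilde\nu$ be the laws of $(x,y)$ under the two proposals, and put $\Xi=\log(d\nu/d\tilde\nu)$. Then
$$Q(x,y)=\tilde Q(x,y)+\Xi(y,x)-\Xi(x,y).$$
Given $x$, the variable $\Xi$ is Gaussian under either law, with variance $v=\delta|b^*-b|^2/2$ and mean $\pm v/2$. By Lemma 9, the set $\mathcal B=\{|\Xi|>r^{-1/4}\}$ is negligible under both laws. Hence the two laws have the same negligible events, and their total variation distance tends to zero.

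Let $\mathcal B^T$ be the image of $\mathcal B$ under exchange of $x$ and $y$. By (2),
$$\tilde\nu\big(\mathcal B^T\cap\{\tilde Q\ge-\log N\}\big)\le N\,\tilde\nu(\mathcal B).$$
Thus $|Q-\tilde Q|\le2r^{-1/4}$ outside the union of a negligible event and $\{\tilde Q<-\log N\}$. The latter has probability $o(1)$ in case (a) and is negligible in case (b). Both claims therefore transfer to $Q$. ∎

### 6.4 Law of large numbers for the acceptances

**Lemma 14.** *In the setting of Theorem 4, let $\mathsf N_n$ count the acceptances in the first $n$ steps. If $n=n_N\to\infty$, then $\mathsf N_n/n\to a(\ell)$ in $L^2$.*

*Proof.* Let $P$ be the transition kernel. Put $\bar\alpha(x)=\mathbb E[\alpha(x,y)\mid x]$ and $\alpha_0=\bar\alpha-\mathbb E\bar\alpha$. The process $\mathsf N_n-\sum_{i<n}\bar\alpha(x^i)$ is a martingale with bounded increments, and $\mathbb E\bar\alpha\to a(\ell)$. It therefore suffices to show that
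$$\mathrm{Var}\Big(\frac1n\sum_{i<n}\bar\alpha(x^i)\Big)=\mathbb E[\alpha_0w]\longrightarrow0,\qquad\text{where }w=\frac1{n^2}\sum_{i,j<n}P^{|i-j|}\alpha_0 .$$

We have $|w|\le1$, and summation by parts gives $|(I-P)w|\le4/n$. Hence
$$\mathbb E\big[\alpha(x,y)(w(y)-w(x))^2\big]=2\,\mathbb E[w\,(I-P)w]\le8/n .$$
For every $t>0$ it follows that
$$\mathbb E(w(y)-w(x))^2\le8e^t/n+4\,\mathbb P(Q<-t).$$
Since $Q$ is tight, $\mathbb E(w(y)-w(x))^2\to0$.

Let $G(x)=\mathbb E[w(\mathrm{Prox}(x)+hZ)\mid x]$. Then $\|G-w\|_2\to0$. Differentiating the Gaussian density and using that $\mathrm{Prox}$ is 1-Lipschitz gives
$$h|\nabla G(x)|\le\big|\mathbb E[Z\,(w(y)-w(x))\mid x]\big|\le\mathbb E\big[(w(y)-w(x))^2\mid x\big]^{1/2}.$$
So $G$ is slow. Proposition 13(a) gives $\mathbb E[\alpha_0G]\to0$, and hence $\mathbb E[\alpha_0w]\to0$. ∎

## 7 Closing Comments

- In practice $\mathrm{Prox}$ is often replaced by a gradient step on $f$ followed by the proximal map of the penalty. For small $\delta$ this map is also 1-Lipschitz. The proof of Lemma 9 applies with $\theta$ in place of $\nabla f(x-\delta b^*)$, so the theorems hold for this variant too.
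- The approximation (7) is averaged over coordinates and assumes stationarity. Theorem 6 identifies the exponent of the warm-start mixing time, but not its constant. Cold starts are not covered.
- For $k\ge4$ the integral $J_k$ diverges. The heuristic of Section 1.4 suggests a return to the smooth exponent $1/3$, with a logarithmic correction at $k=4$. We have not proved this. Hard constraints and nuclear norm priors also lie outside our assumptions.
- Theorem 5 concerns Gaussian proposals. It does not restrict methods that sample exactly from Gaussian tilts of the penalty, such as that of Liu and Chewi (2026). Such an oracle is explicit for the lasso but not for isotropic total variation.
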